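# Streams are the only escape from too strong invariance: lower semicontinuous measures under shifts and bi-Lipschitz maps of ℝⁿ, n ≥ 2

Claude

*Autonomous unpublished manuscript*

## Abstract

An f-divergence is unchanged by every invertible transformation of feature space, including those that turn one word into another. Structural speech recognizers weaken this invariance by cutting the feature vector into streams. We prove that, under explicit assumptions, streams are unavoidable. Let Γ be any group of bi-Lipschitz transformations of ℝⁿ, n ≥ 2, that contains the shifts. A stream of Γ is a family of parallel planes that all its elements keep flat and parallel, or a period common to all their derivatives. Suppose that Γ has no stream, and consider any weakly lower semicontinuous Γ-invariant measure of finitely many densities. If Γ does not preserve volume, the measure obeys the data processing inequality and is an increasing function of the joint f-divergences. If Γ preserves volume, it is a function of the integrals ∫G(p₁,…,pₘ)dx. If Γ has a stream, both conclusions fail for some such measure. Neither an integral form nor rotation invariance is assumed. The main step shows that a stream-free group that does not preserve volume approximates every measurable map almost everywhere.

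**Index Terms:** f-divergence, invariant measure, multi-stream structure, data processing inequality, transformation group

## 1. Introduction

A change of speaker or microphone alters acoustic features and leaves the spoken words intact. In cepstral space a change of channel is a shift, while a change of speaker may be a nonlinear map. A useful feature should ignore these transformations and still respond to others.

Minematsu [1] proposed to represent an utterance by the distances between its component distributions. Qiao and Minematsu [2] proved that f-divergences are invariant under invertible transformations, and that no other measure of their integral type is. This invariance proved too strong in practice, since different words can receive the same representation [3]. The usual remedy, also used in the experiments of [2], is to split the feature vector into streams and compute divergences within each [4].

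The characterization in [2] assumes an integral formula and invariance under *all* transformations. A recognizer needs neither. Could a measure of another form be invariant under a chosen group of transformations without acquiring all the other invariances?

This paper settles that question in dimension n ≥ 2, for weakly lower semicontinuous measures and for every bi-Lipschitz group containing the shifts. If the group has a linear or periodic stream, such a measure exists (Theorem 1). If it has none, it approximates all volume-preserving bijections, and all measurable maps as soon as one of its elements changes volume (Theorem 2). In the latter case every invariant measure is an increasing function of f-divergences (Theorem 3). For example, the shifts and one arbitrarily small local warp can force the full data processing inequality.

Related work on divergences assumes a decomposable form and data processing [5], or studies f-divergences within a transformation model [6]. Closer to Theorem 2 are the study of closed groups of homeomorphisms containing the rotations of the sphere [7] or all volume-preserving homeomorphisms [8], and universality theorems for invertible or narrow networks with adjustable weight matrices [9, 10, 11]. Here only the shifts are given, and the criterion is necessary and sufficient. To our knowledge it is new even for smooth transformations.

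Several ingredients have precedents. The Lie algebras in Lemma 6 occur in Cartan's classification of primitive infinite pseudogroups [12]. That classification concerns Taylor series at a point, and we do not use it. The statement of Theorem 2 resembles the Burnside–Schur theorems on primitive permutation groups with a regular cyclic subgroup [13]. Fourier analysis in the shift parameter appears in [10], the generation of Fourier modes by brackets in [14], and approximation by permutations of cubes in [15, 16].

## 2. Streams and invariant measures

Throughout, $n\ge2$, $m\ge2$, and $\Gamma$ is a group of bi-Lipschitz bijections of $\mathbb R^n$ that contains all shifts. The Lipschitz constants may depend on the element.

Let $P=(p_1,\dots,p_m)$ be a tuple of probability densities on $\mathbb R^n$, and let $\gamma P$ be the tuple of their images under $\gamma$. A *measure* is any function $F$ of such tuples with values in $[-\infty,\infty]$. It is *invariant* if $F(\gamma P)=F(P)$ for all $\gamma\in\Gamma$. It is *lower semicontinuous* (lsc) if $F(P)\le\liminf F(P_k)$ whenever $P_k\to P$ weakly. The f-divergences and Wasserstein distances are lsc.

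The *f-divergences* and the *integration measures* of a tuple are

$$D_f(P)=\int f(p_1,\dots,p_m)\,dx,\qquad I_G(P)=\int G(p_1,\dots,p_m)\,dx. \tag{1}$$

Here $f$ is continuous, convex and positively homogeneous of degree one on $[0,\infty)^m$, and $G$ is continuous with compact support in $[0,\infty)^m\setminus\{0\}$. For $m=2$, $D_f$ is the usual f-divergence with generator $f(t,1)$, up to an additive constant.

**Definition.** A *linear stream* of $\Gamma$ is a subspace $V$, with $0\ne V\ne\mathbb R^n$, such that for every $\gamma\in\Gamma$ there is a subspace $V_\gamma$ of the same dimension with

$$\gamma(x+v)-\gamma(x)\in V_\gamma\qquad(x\in\mathbb R^n,\ v\in V).$$

A *periodic stream* is a vector $v\ne0$ such that, for every $\gamma\in\Gamma$, the difference $\gamma(x+v)-\gamma(x)$ does not depend on $x$. A *stream* is either of these.

Thus the partial feature $x \bmod V$, or $x\bmod\mathbb Zv$, can be transformed without knowing the rest of $x$. A bi-Lipschitz map from a plane into a plane of equal dimension is onto, because its image is closed and, by invariance of domain, open. So $\gamma$ maps planes parallel to $V$ onto planes parallel to $V_\gamma$.

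**Theorem 1.** *If $\Gamma$ has a stream, there are an lsc invariant measure $F$ and tuples $P,Q$, related by a volume-preserving measurable bijection, with $F(P)\ne F(Q)$. In particular, $F$ is a function neither of the $D_f$ nor of the $I_G$.*

**Proof.** Let $v$ be the period or a nonzero vector of $V$. Choose a ball $B$ disjoint from $B+v$. Let $p_1$ be uniform on $B$, and let $p_2=\dots=p_m$ be uniform on $B+v$.

For each $\gamma$ there is a unit vector $w$ with $w\cdot\gamma(x+v)=w\cdot\gamma(x)$ for all $x$. So the first two members of $\gamma P$ have the same projection in some direction. By compactness of the sphere, this property passes to the weak closure of the orbit $\Gamma P$.

Let $q_1$ be uniform on $B$, and let $q_2=\dots=q_m$ be uniform on a surrounding concentric shell of the same volume. Then $Q$ is a volume-preserving image of $P$, but $q_1$ and $q_2$ have different projections in every direction. Take $F=0$ on the closure of $\Gamma P$ and $F=1$ elsewhere. ∎

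In Sections 3–5 we assume that **$\Gamma$ has no stream**.

## 3. Flows generated by the transformations

A measurable map $g:E\to\mathbb R^n$ on a Borel set $E$ is *approximable* if some sequence in $\Gamma$ converges to it almost everywhere on $E$. Equivalently, some sequence converges to it in measure on bounded subsets of $E$. Hence limits of approximable maps are approximable.

If $g_1,g_2$ are approximable and preimages of null sets under $g_1$ are null, then $g_2\circ g_1$ is approximable where it is defined. Indeed, $\gamma\circ g_1$ is approximable for each $\gamma\in\Gamma$ by continuity, and we can then let $\gamma\to g_2$.

Let $\mathfrak g$ be the set of smooth vector fields $X$ whose flow maps $\varphi_X^t$ are approximable on their domains for all real $t$. The product formulas for the flows of $X+Y$ and $[X,Y]$ converge uniformly on compact subsets of those domains [17, Ch. 4]. Flows also depend continuously on the field. Therefore $\mathfrak g$ is a Lie algebra, closed in $C^\infty(\mathbb R^n,\mathbb R^n)$. It contains the constant fields and is invariant under pullback by the flow of any complete field in $\mathfrak g$, in particular under shifts.

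Let $\mathfrak b\subset\mathfrak g$ be the subalgebra of fields that are bounded together with all their derivatives.

**Lemma 1.** *Let $\gamma\in\Gamma$ and $e\in\mathbb R^n$, and let $\kappa$ be a smooth, compactly supported probability density. Then $Y=\kappa*\big((D\gamma)^{-1}e\big)$ belongs to $\mathfrak b$.*

**Proof.** Put $h_s(x)=\gamma^{-1}(\gamma(x)+se)$ and $v_s=(h_s-\mathrm{id})/s$. The $v_s$ are uniformly bounded. By Rademacher's theorem they converge almost everywhere to $(D\gamma)^{-1}e$ as $s\to0$. Thus $Y$ and its derivatives are bounded, and $\kappa*v_s\to Y$ locally uniformly.

Fix $t\neq0$, let $s=t/N$, and draw $z_1,\dots,z_N$ independently from $\kappa$. The recursion

$$x_j=z_j+h_s(x_{j-1}-z_j)=x_{j-1}+s\,v_s(x_{j-1}-z_j)$$

defines a random element $x_0\mapsto x_N$ of $\Gamma$. For $x_0$ in a ball $B$, all $x_j$ stay in a fixed ball. The conditional mean of a step is $s(\kappa*v_s)(x_{j-1})$, so

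$$x_j=x_0+s\sum_{i<j}Y(x_i)+M_j+o(1).$$

The error is uniform, and $M_j$ is a martingale with increments $O(1/N)$. Doob's inequality gives $\mathbb E\max_j|M_j|^2=O(1/N)$. Gronwall's inequality then gives $\mathbb E|x_N-\varphi_Y^t(x_0)|\to0$ uniformly on $B$. By Fubini's theorem, some realizations converge to $\varphi_Y^t$ in $L^1(B)$. ∎

**Lemma 2.** *(a) The fields in $\mathfrak b$ have no common nonzero period. (b) No subspace $V$ with $0\ne V\ne\mathbb R^n$ is invariant under all the matrices $DX(x)$, where $X\in\mathfrak b$ and $x\in\mathbb R^n$.*

**Proof.** (a) Suppose $v$ is a common period. Shrinking $\kappa$ in Lemma 1 shows that $D\gamma$ has period $v$ almost everywhere. Then $\gamma(x+v)-\gamma(x)$ is constant for every $\gamma$, so $v$ is a periodic stream.

(b) Suppose $V$ is invariant, and let $\pi$ be the projection onto $V^\perp$. Then $\pi X(x)$ depends only on $\pi x$. By Lemma 1 the same is true almost everywhere of the matrix $\pi(D\gamma(x))^{-1}$, and hence of its kernel $D\gamma(x)V$.

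So $\gamma$ maps almost every plane parallel to $V$ into, and thus onto, a plane of the same dimension. Since $\gamma$ is Lipschitz, any two of these image planes lie at finite Hausdorff distance, so they are parallel. By continuity $V$ is a linear stream. ∎

## 4. Calculation of the plane waves

We now determine which plane waves lie in the complexification $\mathfrak g_{\mathbb C}$. Dot products and orthogonal complements are complex bilinear. Put

$$L(\zeta)=\{a\in\mathbb C^n: ae^{i\zeta\cdot x}\in\mathfrak g_{\mathbb C}\}\quad(\zeta\in\mathbb C^n),\qquad \Sigma=\{\xi\in\mathbb R^n:L(\xi)\ne0\}.$$

Conjugation gives $L(-\bar\zeta)=\overline{L(\zeta)}$. Taking a bracket gives

$$a\in L(\xi),\ b\in L(\eta)\ \Longrightarrow\ (b\cdot\xi)a-(a\cdot\eta)b\in L(\xi+\eta). \tag{2}$$

As a linear function of $a$, this expression has determinant $(b\cdot\xi)^{n-1}(b\cdot\xi-b\cdot\eta)$. For real $\eta$ it follows that

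$$\xi\in\Sigma,\ b\in L(\eta),\ b\cdot\xi\notin\{0,\,b\cdot\eta\}\ \Longrightarrow\ \xi+\eta\in\Sigma. \tag{3}$$

By the Hahn–Banach theorem, $\mathfrak g_{\mathbb C}$ is the common kernel of the compactly supported vector distributions $u$ that annihilate it. Hence $L(\zeta)^\perp$ is spanned by the vectors $\hat u(\zeta)=\langle u,e^{i\zeta\cdot x}\rangle$, which are entire in $\zeta$. In particular $\Sigma$ is closed.

Let $r=\min_\zeta\dim L(\zeta)$. The minimum is attained on the complement $\Omega$ of a proper analytic subset of $\mathbb C^n$. The set $\Omega$ is connected, $L$ is a holomorphic bundle on it, and $\Omega\cap\mathbb R^n$ is open and dense in $\mathbb R^n$.

The *spectrum* of a bounded function is the support of its distributional Fourier transform.

**Lemma 3.** *Let $X\in\mathfrak b_{\mathbb C}$, and let $\dim L$ be constant on an open set $O\subset\mathbb R^n$. If $w\perp L(\xi)$ for all $\xi\in O$, then the spectrum of $w\cdot X$ misses $O$. Consequently the spectrum of $X$ lies in $\Sigma$, and no real $v\ne0$ satisfies $v\cdot\Sigma\subset2\pi\mathbb Z$.*

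**Proof.** Each $u$ annihilates all shifts of $X$, so $\hat u\cdot\hat X=0$. Near a point of $O$, finitely many $\hat u$ form a basis of $L^\perp$, and $w$ is a combination of them with smooth coefficients. So $w\cdot\hat X=0$ there. Taking $O=\mathbb R^n\setminus\Sigma$ gives the second claim.

Suppose $v\cdot\Sigma\subset2\pi\mathbb Z$. A smooth partition of unity cuts $\hat X$ into compactly supported pieces, each on one hyperplane $v\cdot\xi=2\pi k$. Along any line $x+tv$, the inverse transform of such a piece is $e^{2\pi ikt}$ times a polynomial in $t$. It is bounded, so the polynomial is constant. Thus every $X\in\mathfrak b$ has period $v$, contrary to Lemma 2(a). ∎

By duality, the last claim says that $\Sigma$ generates a dense subgroup of $\mathbb R^n$.

**Lemma 4.** *We have $r\ge1$.*

**Proof.** *Step 1: $\Sigma$ is unbounded.* Suppose it is bounded, and choose $0\ne\eta\in\Sigma$ and $0\ne b\in L(\eta)$. For each $\xi\in\Sigma$ the progression $\xi+k\eta$ must leave $\Sigma$. By Eq. 3, $b\cdot\xi\in\mathbb Z(b\cdot\eta)$.

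If $b\cdot\eta=0$, let $v$ be a nonzero real or imaginary part of $b$. Otherwise scale $b$ so that $b\cdot\eta=2\pi$, and let $v=\operatorname{Re}b$. Either choice contradicts Lemma 3.

*Step 2: the directions at infinity.* Let $C$ be the set of limits of sequences $\xi_k/t_k$ with $\xi_k\in\Sigma$ and $t_k\to+\infty$. It is a closed cone, and it is nonzero by Step 1.

Take such a sequence, with limit $\theta$, and unit vectors $a_k\in L(\xi_k)$. We may assume $a_k\to a$. Let $\varphi=\varphi_X^t$ with $X\in\mathfrak b$. The pullbacks

$$Y_k(x)=D\varphi(x)^{-1}a_k\,e^{i\xi_k\cdot\varphi(x)}$$

lie in $\mathfrak b_{\mathbb C}$. For any $x_0$,

$$e^{-i\xi_k\cdot\varphi(x_0)}\,Y_k(x_0+x/t_k)\ \longrightarrow\ D\varphi(x_0)^{-1}a\;e^{i\theta\cdot D\varphi(x_0)x}$$

boundedly and pointwise, hence as tempered distributions. The left side has spectrum in $\Sigma/t_k$. Therefore $D\varphi(x_0)^T\theta\in C$.

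The same holds for $\varphi^{-1}$. So $D\varphi_X^t(x_0)$ lies in the closed matrix group $\{A\in GL_n(\mathbb R):A^TC=C\}$, and by continuity in $t$ it lies in the identity component $H$. Differentiating at $t=0$ and using Lemma 2(b), we see that $H$ is irreducible on $\mathbb R^n$. So is its transpose.

Fix $0\ne\theta_0\in C$. For each nonzero $b\in\mathbb C^n$, the analytic function $A\mapsto b\cdot A^T\theta_0$ is not identically zero on the connected Lie group $H$. By Baire's theorem, for any countable family of nonzero vectors $b_j$ there is $\theta\in C$ with $b_j\cdot\theta\ne0$ for all $j$.

*Step 3: $\Sigma$ contains an open set.* Choose a dense sequence $\eta_j$ in $\Sigma$, with $\eta_1,\dots,\eta_n$ linearly independent. Let $\Lambda$ be the lattice generated by these first $n$ vectors. Choose $0\ne b_j\in L(\eta_j)$, and then $\theta$ as in Step 2. Put

$$N_j=\{\xi\in\mathbb R^n:|b_j\cdot\xi|>|b_j\cdot\eta_j|\}.$$

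Eq. 3, applied to $b_j$ and $\bar b_j$, shows that $\xi\in\Sigma\cap N_j$ implies $\xi\pm\eta_j\in\Sigma$.

Let $d_0=\sum_{j\le n}|\eta_j|$. Let $O$ be a narrow open convex cone around $\theta$, shifted so far along $\theta$ that all points within $d_0$ of $O$ lie in $N_1\cap\dots\cap N_n$. Since $\theta\in C$, the set $\Sigma\cap O$ is nonempty.

Two points of $O$ that differ by an element of $\Lambda$ are joined by steps $\pm\eta_1,\dots,\pm\eta_n$ staying within $d_0$ of the segment between them. If one point lies in $\Sigma$, so does the other. Thus the periodic set $\Sigma_0=(\Sigma\cap O)+\Lambda$ agrees with $\Sigma$ on $O$. It is closed, because every point has a $\Lambda$-translate in $O$.

Now fix any $j$ and any $\xi\in\Sigma_0$. Translate $\xi$ by $\Lambda$ to a point $\xi'$ within $d_0$ of $t\theta$. For large $t$ we have $\xi'\in O\cap N_j$ and $\xi'\pm\eta_j\in O$. Hence $\xi\pm\eta_j\in\Sigma_0$.

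So the nonempty closed set $\Sigma_0$ is invariant under a dense subgroup, and equals $\mathbb R^n$. It follows that $O\subset\Sigma$. Since $O$ meets $\Omega$, we get $r\ge1$. ∎

**Lemma 5.** *The spaces $L(\zeta)$, $\zeta\in\Omega$, together span $\mathbb C^n$.*

**Proof.** Their span $W$ is nonzero and invariant under conjugation. Let $w\perp W$, $X\in\mathfrak b$ and $\xi_0\in\mathbb R^n$. Take a real $\eta$ with $\eta\in\Omega$ and $\xi_0+\eta\in\Omega$, and take $b\in L(\eta)$. Then

$$w\cdot[be^{i\eta\cdot x},X]=e^{i\eta\cdot x}\,\partial_b(w\cdot X).$$

By Lemma 3 the left side has no spectrum in $\Omega\cap\mathbb R^n$. So $\xi_0$ is outside the spectrum of $\partial_b(w\cdot X)$.

The admissible $\eta$ are dense in $\mathbb R^n$, so by the identity theorem these vectors $b$ span $W$. As $\xi_0$ is arbitrary, $\partial_b(w\cdot X)=0$ for all $b\in W$. Thus $W$ is invariant under every $DX(x)$, and Lemma 2(b) gives $W=\mathbb C^n$. ∎

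**Lemma 6.** *At least one of the following holds.*

*(i) For some $\ell\in\mathbb R^n$, $\mathfrak g$ contains every smooth field $X$ with $\operatorname{div}(e^{\ell\cdot x}X)=0$.*

*(ii) For some real invertible antisymmetric matrix $J$, $\mathfrak g$ contains $J\nabla h$ for every smooth function $h$.*

**Proof.** The exponentials $e^{i\zeta\cdot x}$, $\zeta\in\Omega$, span a dense subspace of $C^\infty$. If $r=n$, then $\mathfrak g$ contains all smooth fields. So assume $r<n$. By Lemma 5, $L$ is not constant on $\Omega$. Below, "generic" means outside a proper analytic subset.

*The case $r\ge2$.* For generic $\xi,\xi'$, some $b\in L(\xi'-\xi)$ has $b\cdot\xi\ne0$. Eq. 2 then gives

$$L(\xi)\cap(\xi'-\xi)^\perp\subset L(\xi'). \tag{4}$$

Hence $L(\xi_1)+L(\xi_2)$ has dimension $r+1$ for generic $\xi_1,\xi_2$. For a generic triple $\xi,\xi_1,\xi_2$, the functionals $\xi_1-\xi$ and $\xi_2-\xi$ are independent on $L(\xi)$, so their kernels span it. By Eq. 4, $L(\xi)\subset L(\xi_1)+L(\xi_2)$. Lemma 5 now gives $n=r+1\ge3$.

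Write $L(\xi)=\nu(\xi)^\perp$. Eq. 4 says that $\nu(\xi')\in\operatorname{span}(\nu(\xi),\xi'-\xi)$. So two generic lines $\xi+\mathbb C\nu(\xi)$ are coplanar. They are not parallel, so they meet. Fix two of them, meeting at $\zeta_0$. A generic third line meets both without lying in their plane, so it passes through $\zeta_0$. Therefore, generically,

$$L(\zeta)=(\zeta-\zeta_0)^\perp. \tag{5}$$

*The case $r=1$.* The maximal minors of $n-1$ generically independent vectors $\hat u$ give an entire vector function $a(\zeta)$ that generically spans $L(\zeta)$. Let $b(\zeta)$ be its lowest nonzero homogeneous term at $0$, of degree $d$. By Eq. 2,

$$a(\xi+\eta)\wedge\big[(a(\eta)\cdot\xi)\,a(\xi)-(a(\xi)\cdot\eta)\,a(\eta)\big]=0.$$

Put $\eta=t\theta$, and abbreviate $a=a(\xi)$, $b=b(\theta)$. The coefficient of $t^{d+1}$ gives

$$a\wedge\big[(b\cdot\xi)\,\partial_\theta a+(a\cdot\theta)\,b\big]=0.$$

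So, for generic $\xi,\theta$ and small $t$, a scalar multiple $y(t)$ of $a(\xi+t\theta)$ solves

$$y'=-\frac{(y\cdot\theta)\,b}{b\cdot(\xi+t\theta)},\qquad y(0)=a.$$

The solution is $y=a-t(a\cdot\theta)b/\big(b\cdot(\xi+t\theta)\big)$. By analytic continuation,

$$a(\xi+t\theta)\wedge\Big((b\cdot\xi)a+t\big[(b\cdot\theta)a-(a\cdot\theta)b\big]\Big)=0 \tag{6}$$

holds identically.

Fixing a generic $\xi$ and $t=1$ in Eq. 6 shows that $L$ is generically spanned by a polynomial vector. We may therefore take $a(\zeta)$ to be polynomial with coprime components. Its restriction to a generic line has the same degree and still has coprime components. Eq. 6 forces this degree to be at most one. Thus $a(\zeta)=A\zeta+c$, with $A\ne0$.

The square bracket in Eq. 6 is generically nonzero, since $L$ is not constant. It is orthogonal to $\theta$, and the coefficient of $t^2$ shows that $A\theta$ is parallel to it. Hence $A$ is antisymmetric.

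If $c\ne0$, then $b=c$ and $A\theta\in\operatorname{span}(a(\xi),c)$ generically. Since $A$ has rank at least two, its range is this plane, which therefore contains every $a(\xi)$. Lemma 5 gives $n=2$, and Eq. 5 holds with $\zeta_0=-A^{-1}c$.

If $c=0$, then $A$ is invertible by Lemma 5. The conjugation symmetry of $L$ makes $A$ a multiple of a real matrix $J$. Thus $J\nabla h\in\mathfrak g_{\mathbb C}$ for exponentials $h$, and by density for all smooth $h$. This is (ii).

*Conclusion from Eq. 5.* The conjugation symmetry gives $\zeta_0=i\ell$ with $\ell$ real. For every antisymmetric matrix $B$, the field

$$B(\nabla h+h\ell)=e^{-\ell\cdot x}B\nabla(e^{\ell\cdot x}h)$$

lies in $\mathfrak g_{\mathbb C}$ for exponentials $h$, hence for all smooth $h$. By the Poincaré lemma, every divergence-free field is a finite sum of fields of the form $B\nabla h$. This proves (i). ∎

## 5. Invariance without streams

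**Theorem 2.** *Let $\Gamma$ be a group of bi-Lipschitz bijections of $\mathbb R^n$, $n\ge2$, that contains the shifts and has no stream. Then every volume-preserving measurable injection from a Borel set into $\mathbb R^n$ is approximable. If some element of $\Gamma$ does not preserve volume, then every measurable map $\mathbb R^n\to\mathbb R^n$ is approximable.*

**Proof.** Let $\mu=e^{\ell\cdot x}dx$ in case (i) of Lemma 6, and $\mu=dx$ in case (ii). Choose coordinates $(y,z)\in U\times\mathbb R^{n-k}$ in which $\mu$ is a constant multiple of volume, as follows.

- In case (i), let $k=1$. Take $y=x_1$ and $U=\mathbb R$ if $\ell=0$, and $y=e^{\ell\cdot x}$ and $U=(0,\infty)$ otherwise. Let $z$ be complementary linear coordinates.
- In case (ii), take linear symplectic coordinates, with $k=n/2$ and $U=\mathbb R^k$.

Then $\mathfrak g$ contains the fields $(v(z),0)$ and $(0,v(y))$, where $v$ is any smooth function in case (i) and any gradient in case (ii). In both cases $v$ can take prescribed constant values on finitely many disjoint compact cubes.

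*Step 1: moving cubes.* Consider finitely many cubes of a dyadic grid. A *move* translates them by grid vectors in the $y$ direction that depend only on their $z$ positions, or the reverse, keeping them inside $U\times\mathbb R^{n-k}$. On slightly shrunken cubes a move is the time-one map of one of the fields above. So moves are approximable.

Any injective assignment of target cubes is a product of moves. Indeed, one move makes all the $y$ positions distinct, and we may likewise assume that the target $y$ positions are distinct. Three more moves make the $z$ positions distinct, set the $y$ positions, and set the $z$ positions.

*Step 2: maps preserving $\mu$.* Let $g:E\to\mathbb R^n$ be a $\mu$-preserving injection. We may assume $\mu(E)<\infty$. Choose finitely many small grid cubes $Q_i$ whose preimages $E_i$ nearly exhaust $E$. Since $\mu(E_i)\le\mu(Q_i)$, the $E_i$ can be approximated by disjoint unions $E_i'$ of finer grid cubes with $\mu(E_i')\le\mu(Q_i)$. By Step 1 we can send each $E_i'$ into $Q_i$. The resulting maps converge to $g$ in measure, so $g$ is approximable.

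*Step 3: compression.* Suppose $\gamma\in\Gamma$ does not preserve $\mu$, and let $\rho$ be its Jacobian with respect to $\mu$. Replacing $\gamma$ by its inverse if needed, we have $\mu\{\rho<1\}>0$. If $\mu\{\rho\le1\}<\infty$, then $\gamma^{-1}$ has Jacobian below one on $\gamma(\{\rho>1\})$, a set of infinite $\mu$-volume. So in all cases we can arrange, for some $\delta\in(0,1)$,

$$\mu\{\rho\le1\}=\infty,\qquad\mu\{\rho\le1-\delta\}\ge\delta.$$

Borel sets of equal finite $\mu$-volume are related by a $\mu$-preserving bijection, up to null sets. By Step 2, a set of $\mu$-volume $\alpha$ can therefore be moved into $\{\rho\le1\}$, with a part of $\mu$-volume $\min(\alpha,\delta)$ inside $\{\rho\le1-\delta\}$. Applying $\gamma$ leaves $\mu$-volume at most $\alpha-\delta\min(\alpha,\delta)$.

Iterating, we obtain for any ball $B$ an approximable injection $g$ with $\mu(g(B))$ arbitrarily small. Preimages of null sets under $g$ are null. Given a simple function with distinct values $c_i$ on sets $B_i\subset B$, use Step 2 to send the sets $g(B_i)$ into disjoint small balls around the $c_i$. Thus simple functions, and hence all measurable maps, are approximable.

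Finally, if $\mu\ne dx$, some shift fails to preserve $\mu$, and Step 3 gives both claims. If $\mu=dx$, the two claims are Steps 2 and 3. ∎

**Theorem 3.** *Let $\Gamma$ be as in Theorem 2, and let $F$ be an lsc measure.*

*(a) If $\Gamma$ does not preserve volume, the following are equivalent:*

1. *$F$ is invariant.*
2. *$F(KP)\le F(P)$ for every Markov kernel $K$ on $\mathbb R^n$ such that $KP$ has densities.*
3. *$F(Q)\le F(P)$ whenever $D_f(Q)\le D_f(P)$ for all $f$.*

*If these hold and $F$ is nonnegative and convex, then $F$ is the supremum of a family of the $D_f$.*

*(b) If $\Gamma$ preserves volume, then $F$ is invariant if and only if it is a function of the integration measures $I_G$.*

**Proof.** An lsc invariant $F$ satisfies $F(Q)\le F(P)$ for every tuple of densities $Q$ in the weak closure of $\Gamma P$.

(a) Assume 1. Round the output of $K$ to finer and larger finite grids, obtaining kernels $K_j$ with $K_jP\to KP$ weakly. The Dvoretzky–Wald–Wolfowitz theorem [18] states that, on finitely many atomless distributions, a kernel with finitely many outputs has the same output laws as some measurable map. That map is approximable by Theorem 2. So $K_jP$, and hence $KP$, lies in the weak closure of $\Gamma P$. This proves 2. Conversely, 2 applied to $\gamma$ and $\gamma^{-1}$ gives 1.

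Blackwell's theorem [19] states that $Q=KP$ for some $K$ exactly when $D_f(Q)\le D_f(P)$ for all $f$. So 2 and 3 are equivalent.

A nonnegative convex lsc $F$ is, by the Hahn–Banach theorem, the supremum of its minorants $\lambda(P)=\sum_i\int\psi_ip_i\,dx$ with $\psi_i$ bounded and continuous. For such a minorant, invariance and Theorem 2 give

$$F(P)\ \ge\ \sup_{\gamma\in\Gamma}\lambda(\gamma P)=\int\sup_y\sum_i\psi_i(y)p_i(x)\,dx\ \ge\ \lambda(P).$$

The integral is $D_f(P)$ with $f(s)=\sup_y\sum_i\psi_i(y)s_i$. Taking the supremum over $\lambda$ proves the last claim.

(b) Each $I_G$ is invariant, which gives one direction. For the other, suppose $I_G(P)=I_G(Q)$ for all $G$. Then the vector functions $p=(p_i)$ and $q=(q_i)$ push volume to the same Radon measure on $[0,\infty)^m\setminus\{0\}$.

Partition this space into countably many Borel cells $S$, each bounded away from $0$, with $\operatorname{diam}S\le\varepsilon\inf_{s\in S}\|s\|$ in the $\ell^1$ norm. Map each $p^{-1}(S)$ onto $q^{-1}(S)$ by a volume-preserving bijection. The resulting map $g$ is approximable on $\{p\ne0\}$, and the total $L^1$ distance from $gP$ to $Q$ is at most $m\varepsilon$. Hence $F(Q)\le F(P)$, and symmetry gives equality. ∎

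By Theorem 1, the absence of streams is also necessary for the conclusions of Theorems 2 and 3.

## 6. Examples

**One local warp.** Let $T\in\Gamma$ be the identity outside a bounded set, and let the displacements $T(x)-x$ span $\mathbb R^n$. Then $\Gamma$ has no stream. For a linear stream $V$, distant planes would force $V_T=V$. Every plane parallel to $V$ contains a fixed point of $T$, so all displacements would lie in $V$. For a periodic stream, $T-\mathrm{id}$ would be periodic with bounded support, hence zero.

If such a $T$ changes volume, compositions of shifts, $T$ and $T^{-1}$ approximate every measurable map. These compositions are invertible networks with no adjustable weight matrices.

**Shifts and rotations.** The matching of utterances in [2] uses shifts and rotations. If $\Gamma$ contains these and one non-affine map, it has no stream, because every rotation of a stream would again be a stream. In the linear case, every $\gamma$ would then map all planes of some dimension to planes, hence lines to lines, and would be affine. In the periodic case, the periods would generate $\mathbb R^n$, and again every $\gamma$ would be affine.

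**Groups with streams.** Table 1 lists three such groups. The second row corresponds to the multi-stream structures of [2, 4].

Table 1: *Groups with streams, and invariant measures that they allow.*

| Group | Streams | Invariant measure |
|---|---|---|
| Affine maps | every proper nonzero subspace | largest difference in the probability of a half-space |
| Maps acting separately on blocks of coordinates | kernels of the block projections | sum of the f-divergences of the block marginals |
| Maps commuting with the shift by $v$ | the period $v$ | f-divergence of the laws of $x\bmod\mathbb Zv$ |

The restriction $n\ge2$ is needed. On the line, the Kolmogorov distance is lsc and invariant under all bi-Lipschitz bijections. It takes different values on mutually singular pairs, so it is not a function of f-divergences.

## 7. Conclusions

For bi-Lipschitz groups on $\mathbb R^n$, $n\ge2$, that contain the shifts, we have determined exactly when a lower semicontinuous invariant measure can avoid invariance under all volume-preserving maps. It can do so if and only if the group has a linear or periodic stream. Without one, a single change of volume makes every such measure an increasing function of f-divergences, so a different formula cannot cure too strong invariance.

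For $m\ge3$, the f-divergences in Theorem 3 are joint divergences of the whole tuple, and we do not claim that pairwise ones suffice. We have not classified the invariant measures of groups that do have streams, nor treated transformations that are not bi-Lipschitz.
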